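\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Noise Does a Leader Need? Efficient Leadership Beyond Gaussian Signals and Monotone Conjectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leader who knows the state acts before a team of privately informed followers in a coordination game with a flat prior. For Gaussian signals, Kyriazis and Lou (2023) state that efficient imitation is the unique rationalizable profile exactly when the scale of the followers' noise exceeds a threshold. We prove that a threshold separates multiplicity from uniqueness for any IID noise with a density, a finite mean, and support unbounded in both directions. We determine it up to a universal factor and characterize when it is finite. For log-concave noise we obtain the threshold and the rationalizable sets exactly. Because conjectures about the leader need not be monotone, the Gaussian threshold is strictly larger than the one previously computed. The threshold property extends to a class of nonlinear, heterogeneous payoffs. It also extends to a leader with a sufficiently precise Gaussian signal when the followers' noise is symmetric and log-concave with exponential tails.
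\end{abstract}

\section{Introduction}

A group that gains from acting together often looks to its best informed member. If she commits first to a risky project, the others learn that it is worthwhile. They may still hold back, since each of them has evidence of his own and cannot be sure what the rest will do. A leader who fears this may not start the project at all. This paper asks how weak the followers' evidence must be for reasoning about rationality alone to rule out such failures.

Our framework is that of \citet{KL}, henceforth KL. A leader observes the state and chooses whether to exert effort. Then $n$ followers, who see her action and private signals with noise scale $\sigma$, make the same choice. KL's main result, their Proposition 1, concerns Gaussian noise. It describes the $\Delta$-rationalizable sets and states that they reduce to the efficient profile, in which the followers imitate the leader, if and only if $\sigma$ exceeds a threshold $\widehat\sigma_F$. For other symmetric log-concave distributions KL give a sufficient condition for uniqueness and a small-noise limit, but no threshold.

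Our main result removes the restrictions on the shape of the noise. Suppose that the errors are IID with a density, a finite mean, and a distribution function $F$ with $0<F<1$. The density may be skewed, multimodal, unbounded or heavy-tailed. We show that there is a threshold $\sigma^*$ with uniqueness above it and multiplicity below it. It lies between universal multiples of
\begin{equation}\label{eq:J}
J=\sup_{y\in\RR}\frac{F(y)^2}{2\int_{-\infty}^yF(u)\dd u}.
\end{equation}
In particular, enough noise restores efficient leadership if and only if $J<\infty$. This holds for every bounded density, but not for every density. For log-concave noise we give exact formulas for $\sigma^*$ and for all the rationalizable sets.

The result also corrects the Gaussian case. KL evaluate a follower's worst case under the conjecture that the leader uses the lowest surviving cutoff. Their definition of rationalizability does not confine conjectures to cutoffs, and a worse conjecture is available. Among the leader types for whom both actions survive, a follower may believe that only those at which he would lose exert effort. As a result, $\sigma^*>\widehat\sigma_F$ for every $n\ge2$. KL's assertion that a threshold exists is therefore true, but its value and the rationalizable sets change, even in the limit of vanishing noise.

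Three ideas drive the analysis. First, under a flat prior, scaling up the noise is equivalent to scaling up the weight of the state in payoffs. Effort by the leader reveals that the state is positive, so this can only encourage effort. Second, the highest follower type who can rationalize abstaining yields an upper bound on $\sigma^*$. Third, a potential function yields a lower bound, although the set of such types need not be a half-line.

We extend the threshold property to a class of nonlinear, heterogeneous payoffs and to a leader with a Gaussian signal. For instance, with logistic follower noise and a fixed ratio of the two noise scales, a finite threshold for imitation exists if the leader's standard deviation is below the followers' scale parameter, and none exists if it is above.

\subsection{Related Literature}

The closest papers are KL and its earlier version \citep{KL22}. The model, the solution concept and the idea that imprecise follower information produces uniqueness are theirs. So is the conditional version of the rank beliefs of \citet{MSY}, which underlies \eqref{eq:J}. KL leave open whether the game has non-monotone equilibria, and we show that it has none.

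More broadly, the paper belongs to the literature on global games \citep{CvD,MS}. \citet{CDMS} study monotone equilibria when a large trader moves first, and \citet{AHP} obtain multiplicity from truncated beliefs. Leading by example goes back to \citet{Hermalin}; \citet{KSH} show that concentrating information in the leader can be efficient. The role of exponential tails in our last extension parallels that of bounded private beliefs in herding \citep{SS}.

Our methods draw on three sources. Monotone iteration is standard in supermodular games \citep{MR,VZV}. The likelihood-ratio argument for log-concave noise is that of \citet{KR}. Our use of a potential to limit what iterated deletion can remove is in the spirit of \citet{Ui} and, especially, \citet{OT}. We prove the versions that we need.

\subsection{Organization of the Paper}

Section 2 sets out the model. Section 3 states and discusses the main results. Section 4 contains the two extensions, and Section 5 concludes. Proofs are in Appendix A, and Appendix B treats equilibrium.

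\section{The Model}

There are a leader (she) and $n\ge2$ followers (he). Each player either exerts effort ($\E$) or abstains ($\N$). The leader chooses $a_L$ first. The followers observe the history $h=a_L$ and then move simultaneously. Abstaining pays zero, and effort pays player $i$
\[
u_i=\theta+A_{-i}-1,
\]
where $\theta\in\RR$ is the state and $A_{-i}$ is the fraction of the $n$ other players who exert effort. As in KL, an indifferent player abstains. We write $\kappa=(n-1)/n$.

The prior on $\theta$ is improper uniform. The leader observes $\theta$. Follower $j$ observes $x_j=\theta+\sigma\varepsilon_j$, where $\sigma>0$ and the errors are independent of $\theta$. We maintain the following assumption throughout.

\begin{assumption}\label{ass}
The errors are IID with density $f$ and distribution function $F$. Moreover, $\EE|\varepsilon_j|<\infty$ and $0<F(y)<1$ for all $y\in\RR$.
\end{assumption}

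We measure types in units of noise, setting $t=\theta/\sigma$ and $y_j=x_j/\sigma$. Given $t$, the signals $y_j$ are IID with density $f(\cdot-t)$. Given $y_j=y$, the state $t$ has density $f(y-\cdot)$. Thus $\sigma$ enters only through the term $\theta=\sigma t$ in payoffs. For a Borel set $B$, let
\[
q_B(t)=\int_Bf(y-t)\dd y
\]
be the probability at state $t$ that a follower's signal lies in $B$. Also let
\[
H(y)=\int_0^\infty tf(y-t)\dd t=\int_{-\infty}^yF(u)\dd u,
\qquad R(y)=\frac{F(y)^2}{2H(y)},
\]
so that $J=\sup R\in(0,\infty]$. Conditional on $t>0$, type $y$ has posterior mean $H(y)/F(y)$ and assigns probability $F(y)/2$ to a given colleague having a lower signal. Hence $R$ is the ratio of his rank belief to his posterior mean. It is continuous and tends to zero as $y\to\infty$.

By \emph{imitation} we mean the efficient profile in which the leader exerts effort if and only if her type is positive, and every follower type copies her action.

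\section{Analysis and Main Results}

We first reduce rationalizability to the iteration of one operator on sets of signals. We then state the threshold theorem and its exact form for log-concave noise.

\subsection{Rationalizable Behavior}

The solution concept is $\Delta$-rationalizability \citep{BS}, where $\Delta$ requires beliefs to agree with the signal structure. A leader's strategy is an action, and a follower's strategy is an action for each history. A \emph{conjecture} is a Borel map from the state and the opponents' types to distributions over the opponents' strategies. Together with the signal structure it determines a belief, which a follower updates by Bayes' rule.

\begin{definition}[$\Delta$-rationalizability]
All type-strategy pairs survive Round 0. In Round $k\ge1$:
\begin{enumerate}
\item[(i)] A surviving pair of the leader is retained if the action is her best response to a conjecture concentrated on follower pairs that survived Round $k-1$.
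\item[(ii)] A surviving pair of a follower is retained if, for each history, the prescribed action is his best response to some conjecture concentrated on leader pairs that survived Round $k$ and follower pairs that survived Round $k-1$.
\end{enumerate}
A pair is \emph{rationalizable} if it survives every round.
\end{definition}

This is KL's Definition 1, with the belief restriction written out. It admits \emph{correlated} conjectures, as in \citet{DFM}. One may instead admit only \emph{independent} conjectures, under which the opponents randomize independently and each conditions only on his or her own type. Our results hold under either convention, although the value of the threshold may depend on it.

In Round 1, leader types $\theta\le0$ discard $\E$ and types $\theta>1$ discard $\N$. Both histories then have positive probability for every follower type, so Bayes' rule always applies. Imitation is a best response to itself, so it survives every round. It remains to track the three possible departures from imitation:
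\begin{align*}
D_k&=\{t>0:\ \N\text{ survives Round $k$ for leader type }t\},\\
B_k&=\{y:\ \N\text{ after }\E\text{ survives Round $k$ for follower type }y\},\\
C_k&=\{y:\ \E\text{ after }\N\text{ survives Round $k$ for follower type }y\}.
\end{align*}
We write $D_\infty,B_\infty,C_\infty$ for the intersections over $k$.

\subsubsection*{Follower Problem}

After history $h$, follower $j$ exerts effort if and only if $\EE[\one(a_L=h)u_j\mid y_j]>0$. Suppose that at state $\theta$ each other follower abstains with probability $q$. Define
\[
Z_q=\begin{cases}
K/n,\quad K\sim\mathrm{Binomial}(n-1,q),&\text{for correlated conjectures},\\
\kappa q,&\text{for independent conjectures}.
\end{cases}
\]
In both cases $\EE Z_q=\kappa q$.

Take $h=\E$. A state at which the leader must exert effort contributes $\theta-\kappa q$ to the expectation. If both her actions survive, a pessimistic follower believes that she exerts effort only when he would lose, and the state contributes $\EE\min\{\theta-Z_q,0\}$.

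Now take $h=\N$. For an optimistic follower, a state at which the leader may abstain contributes
\[
v(\theta,q)=\begin{cases}
\theta-1/n-\kappa q&\text{if }\theta\le0,\\
\EE\max\{\theta-1/n-Z_q,0\}&\text{if }\theta>0.
\end{cases}
\]

\subsubsection*{Leader Problem}

If each follower abstains after $\E$ with probability at most $q$, the leader's worst payoff from effort is $\theta-q$. Both actions therefore survive when $0<\theta\le q$. Combining the two problems, define for $\theta>0$
\[
w(\theta,q)=\begin{cases}
\theta-\kappa q&\text{if }\theta>q,\\
\EE\min\{\theta-Z_q,0\}&\text{if }\theta\le q,
\end{cases}
\]
and let
\begin{align*}
V_\sigma(y;B)&=\int_0^\infty w(\sigma t,q_B(t))f(y-t)\dd t,
\qquad T_\sigma(B)=\{y:V_\sigma(y;B)\le0\},\\
W(y;D,C)&=\int_{(-\infty,0]\cup D}v(\sigma t,1-q_C(t))f(y-t)\dd t.
\end{align*}

\begin{lemma}\label{lem:rec}
We have $B_0=C_0=\RR$ and, for $k\ge1$,
\begin{gather*}
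D_k=\{t>0:\sigma t\le q_{B_{k-1}}(t)\},\qquad B_k=T_\sigma(B_{k-1}),\\
C_k=\{y:W(y;D_k,C_{k-1})>0\}.
\end{gather*}
\end{lemma}

\begin{lemma}\label{lem:fix}
(a) The set $B_\infty$ is closed and bounded above. It satisfies $B_\infty=T_\sigma(B_\infty)$ and contains every Borel set $B$ with $B\subseteq T_\sigma(B)$.

(b) Imitation is the unique rationalizable profile if and only if $B_\infty=\emptyset$. Otherwise, both $B_\infty$ and $D_\infty$ have positive Lebesgue measure.
\end{lemma}

The worst case of type $y$ when exactly the types below him may abstain is
\begin{equation}\label{eq:G}
G(y,\sigma)=V_\sigma(y;(-\infty,y])=\int_0^\infty w(\sigma t,F(y-t))f(y-t)\dd t.
\end{equation}
To bound it, set
\[
\gamma=\begin{cases}
\kappa+1/2&\text{for correlated conjectures},\\
n/(n+1)&\text{for independent conjectures}.
\end{cases}
\]

\begin{lemma}\label{lem:G}
For all $y$ and $\sigma$,
\[
\sigma-\gamma R(y)\le\frac{G(y,\sigma)}{H(y)}\le\sigma-\kappa R(y).
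\]
The second inequality is strict if $f$ is positive everywhere.
\end{lemma}

\subsection{Main Results}

The following is the main result of the paper.

\begin{proposition}\label{prop:main}
Under Assumption \ref{ass}, there exists $\sigma^*\in(0,\infty]$ with the following properties.
\begin{enumerate}
\item[(i)] If $\sigma>\sigma^*$, imitation is the unique rationalizable profile. If $\sigma<\sigma^*$, both actions are rationalizable for a positive measure of leader types $\theta>0$ and, after $\E$, for a positive measure of follower types.
\item[(ii)] The threshold satisfies $\kappa J/9\le\sigma^*\le\gamma J$. In particular, it is finite if and only if $J<\infty$.
\item[(iii)] Suppose that $R(y)\to0$ as $y\to-\infty$, which holds whenever $f(y)\to0$ as $y\to-\infty$. Then $\sigma^*<\infty$, and the rationalizable profile is unique if and only if $\sigma>\sigma^*$.
\end{enumerate}
\end{proposition}

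In words, the division into a region of multiplicity and a region of efficient uniqueness needs neither Gaussian signals nor monotone likelihood ratios. Since $F(y)^2=2\int_{-\infty}^yFf$, we have $J\le\sup f$. Hence $\sigma>\gamma\sup f$ is sufficient for uniqueness, whatever the shape of the density.

With log-concave noise the description becomes exact. Symmetry is not needed.

\begin{proposition}\label{prop:lc}
Suppose in addition that $f$ is log-concave.
\begin{enumerate}
\item[(i)] For each $y$, the equation $G(y,\sigma)=0$ has a unique solution $\sigma_0(y)>0$. The rationalizable profile is unique if and only if
\[
\sigma>\sigma^*=\max_{y\in\RR}\sigma_0(y).
\]
Moreover, $\kappa J<\sigma^*\le\gamma J$, and $\sigma^*\to J$ as $n\to\infty$.
\item[(ii)] If $\sigma\le\sigma^*$, then
\[
B_\infty=(-\infty,\bar y],\qquad D_\infty=(0,\bar t\,],\qquad C_\infty=[\underline y,\infty).
\]
Here $\bar y=\max\{y:G(y,\sigma)\le0\}$, the number $\bar t$ solves $\sigma\bar t=F(\bar y-\bar t)$, and $\underline y$ is the smallest $y$ such that
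\[
G_\N(y):=\int_{-\infty}^{\bar t}v(\sigma t,F(y-t))f(y-t)\dd t\ge0.
\]
If there is no such $y$, then $\underline y=\infty$ and $C_\infty=\emptyset$.
\end{enumerate}
\end{proposition}

The threshold $\widehat\sigma_F$ constructed by KL is the largest $\sigma$ at which their Equation (A.1) has a solution. In our notation that equation reads $\sigma H(y)/F(y)=\kappa F(y)/2$, with $F$ standard Gaussian. Thus $\widehat\sigma_F=\kappa J$, where numerically $J\approx0.343$. Proposition \ref{prop:lc} gives the following comparison.

\begin{corollary}
With Gaussian noise, $\sigma^*(n)>\widehat\sigma_F(n)$ for every $n\ge2$. With independent conjectures, also $\sigma^*(n)\le\widehat\sigma_F(n+1)$.
\end{corollary}

So the uniqueness that KL assert on $(\widehat\sigma_F,\sigma^*]$ fails once non-monotone conjectures are taken into account. Under independence, these conjectures raise the threshold by no more than one extra follower would.

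The difference persists as the noise vanishes. In the original units, let $\bar x=\sigma\bar y$, $\bar\theta=\sigma\bar t$ and $\underline x=\sigma\underline y$. KL's Proposition 2 reports the limits $\kappa/2$, $\kappa/2$ and $\infty$ for these three bounds.

\begin{proposition}\label{prop:lim}
Let $f$ be log-concave and let $\sigma\to0$.
\begin{enumerate}
\item[(i)] Both $\bar x$ and $\bar\theta$ converge to the unique positive root $x^*$ of $\int_0^1w(x,r)\dd r=0$, and $x^*>\kappa/2$. With independent conjectures,
\[
x^*=\frac{n-1}{n+\sqrt{n^2-1}}.
\]
\item[(ii)] If $n=2$, then $\underline x=\infty$ for all small $\sigma$. If $n\ge3$ and $f$ is symmetric about zero, then $\underline x\to1/(2n)$.
\end{enumerate}
\end{proposition}

In the last case, well-informed followers can rationalize effort even after the leader has abstained.

\subsection{Discussion}

\subsubsection{Why Cutoff Conjectures Are Not Enough}

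The leader is exposed to the abstention of $n$ players. A follower who has seen her exert effort is exposed to only $n-1$. At states with $\kappa q<\theta\le q$, she may therefore abstain although he expects to gain from effort. A pessimistic follower can strike these states from his posterior while keeping the lower ones. He cannot strike the higher ones, where she must exert effort. His worst conjecture thus has a gap, and the gap is the source of the strict inequality in Lemma \ref{lem:G}.

In equilibrium the same difference in exposure works in the leader's favor: whenever she is willing to exert effort, so is a follower. Appendix B uses this to show that imitation is the only equilibrium for every $\sigma$.

\subsubsection{Noise That Is Not Log-concave}

Heavy tails change the shape of the rationalizable sets. Since $w(\theta,q)\ge\theta-1$, every $y\in B_\infty$ satisfies $\sigma H(y)\le F(y)$. For Student's $t$ noise with more than one degree of freedom, $H(y)/F(y)\to\infty$ as $y\to-\infty$. For $\sigma\le\sigma^*$, the set $B_\infty$ is then nonempty and compact. Followers with very bad signals dismiss them as outliers and follow the leader. This is why Proposition \ref{prop:main} requires an argument about general sets of types.

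The threshold can also be infinite. For $k\ge1$, spread mass $p_k=2^{-3^k}$ uniformly on $[-k-p_k^2,-k]$, and distribute the remaining mass exponentially on $(0,\infty)$. Assumption \ref{ass} holds and $F(-k)\ge p_k$, while
\[
H(-k)\le p_k^3+\sum_{l>k}(l-k+1)p_l=O(p_k^3).
\]
Hence $J=\infty$, and no scale of noise delivers uniqueness.

\section{Extensions: Other Payoffs and a Noisy Leader}

\subsection{Nonlinear and Heterogeneous Payoffs}

Keep the information structure, and let effort pay player $i$ an amount $u_i(\theta,a_{-i})$. Write $u_i^+(\theta)$ for this payoff when all opponents exert effort. Suppose that $u_i^+(0)=0$ and that there are constants $0<\underline c\le\bar c$ such that, for every player:
\begin{itemize}
\item raising $\theta$ by $d>0$ raises $u_i$ by an amount in $[\underline cd,\bar cd]$;
\item switching one opponent from $\N$ to $\E$ raises $u_i$ by an amount in $[\underline c/n,\bar c/n]$.
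\end{itemize}

\begin{proposition}\label{prop:pay}
Under these conditions and Assumption \ref{ass}, there exists $\sigma^\dagger\in(0,\infty]$ such that imitation is the unique rationalizable profile if $\sigma>\sigma^\dagger$, and there are multiple rationalizable profiles if $\sigma<\sigma^\dagger$. It satisfies
\[
(\underline c/\bar c)\,\sigma^*\le\sigma^\dagger\le(\bar c/\underline c)\,\sigma^*.
\]
In particular, $\sigma^\dagger$ is finite if and only if $J<\infty$.
\end{proposition}

\subsection{An Imperfectly Informed Leader}

Return to linear payoffs. Let the leader observe only $x_L=\theta+\rho\sigma\varepsilon_L$, where $\varepsilon_L$ is an independent standard Gaussian error and $\rho>0$ is fixed. Imitation now has her exert effort if and only if $x_L>0$. Let $f$ be log-concave and symmetric about zero, and define $\eta\in[0,\infty)$ by
\[
1/\eta=\lim_{y\to-\infty}(\log f)'(y),
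\]
using right derivatives. This is the tail parameter of KL's Appendix C. It equals zero for Gaussian noise and one for standard logistic or Laplace noise.

\begin{proposition}\label{prop:noisy}
Let $f$ be symmetric and log-concave, and fix $\rho>0$.
\begin{enumerate}
\item[(i)] If $\rho<\eta$, there exists $\sigma^*_\rho\in(0,\infty)$ such that imitation is the unique rationalizable profile if $\sigma>\sigma^*_\rho$, and there are multiple rationalizable profiles if $\sigma<\sigma^*_\rho$.
\item[(ii)] If $\rho>\eta$, there is no $\sigma$ at which imitation is the unique rationalizable profile.
\end{enumerate}
\end{proposition}

In KL's Gaussian extension, any error in the leader's signal destroys imitation. Proposition \ref{prop:noisy} traces this to $\eta=0$. With exponential tails, no private signal is strong enough to overturn the news conveyed by a sufficiently accurate leader.

\section{Conclusion}

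Under a flat prior and Assumption \ref{ass}, a single noise threshold separates multiplicity from efficient leadership. Its size is governed by the largest ratio of a follower's rank belief to his posterior mean. Its exact value, which we obtain for log-concave noise, also reflects non-monotone conjectures about the leader.

Some questions remain. We do not claim that the constants in Proposition \ref{prop:main}(ii) are optimal. Our scaling argument does not cover a fixed proper prior. In Section 4 we have not determined what happens exactly at the thresholds or at $\rho=\eta$, nor when a profile other than imitation is uniquely rationalizable for $\rho>\eta$.

\begin{thebibliography}{99}

\bibitem[Angeletos et~al.(2007)]{AHP}
Angeletos, G.-M., C. Hellwig, and A. Pavan (2007), ``Dynamic global games of regime change: Learning, multiplicity, and the timing of attacks.'' \emph{Econometrica}, 75, 711--756.

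\bibitem[Battigalli and Siniscalchi(2003)]{BS}
Battigalli, P. and M. Siniscalchi (2003), ``Rationalization and incomplete information.'' \emph{Advances in Theoretical Economics}, 3(1).

\bibitem[Carlsson and van Damme(1993)]{CvD}
Carlsson, H. and E. van Damme (1993), ``Global games and equilibrium selection.'' \emph{Econometrica}, 61, 989--1018.

\bibitem[Corsetti et~al.(2004)]{CDMS}
Corsetti, G., A. Dasgupta, S. Morris, and H. S. Shin (2004), ``Does one Soros make a difference? A theory of currency crises with large and small traders.'' \emph{Review of Economic Studies}, 71, 87--113.

\bibitem[Dekel et~al.(2007)]{DFM}
Dekel, E., D. Fudenberg, and S. Morris (2007), ``Interim correlated rationalizability.'' \emph{Theoretical Economics}, 2, 15--40.

\bibitem[Hermalin(1998)]{Hermalin}
Hermalin, B. E. (1998), ``Toward an economic theory of leadership: Leading by example.'' \emph{American Economic Review}, 88, 1188--1206.

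\bibitem[Karlin and Rubin(1956)]{KR}
Karlin, S. and H. Rubin (1956), ``The theory of decision procedures for distributions with monotone likelihood ratio.'' \emph{Annals of Mathematical Statistics}, 27, 272--299.

\bibitem[Komai et~al.(2007)]{KSH}
Komai, M., M. Stegeman, and B. E. Hermalin (2007), ``Leadership and information.'' \emph{American Economic Review}, 97, 944--947.

\bibitem[Kyriazis and Lou(2022)]{KL22}
Kyriazis, P. and E. Lou (2022), ``The signaling role of leaders in global games.'' arXiv:2209.12426.

\bibitem[Kyriazis and Lou(2023)]{KL}
Kyriazis, P. and E. Y. Lou (2023), ``It's not always the leader's fault: How informed followers can undermine efficient leadership.'' arXiv:2307.13841.

\bibitem[Milgrom and Roberts(1990)]{MR}
Milgrom, P. and J. Roberts (1990), ``Rationalizability, learning, and equilibrium in games with strategic complementarities.'' \emph{Econometrica}, 58, 1255--1277.

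\bibitem[Morris and Shin(2003)]{MS}
Morris, S. and H. S. Shin (2003), ``Global games: Theory and applications.'' In \emph{Advances in Economics and Econometrics}, Cambridge University Press.

\bibitem[Morris et~al.(2016)]{MSY}
Morris, S., H. S. Shin, and M. Yildiz (2016), ``Common belief foundations of global games.'' \emph{Journal of Economic Theory}, 163, 826--848.

\bibitem[Oyama and Takahashi(2020)]{OT}
Oyama, D. and S. Takahashi (2020), ``Generalized belief operator and robustness in binary-action supermodular games.'' \emph{Econometrica}, 88, 693--726.

\bibitem[Smith and S{\o}rensen(2000)]{SS}
Smith, L. and P. S{\o}rensen (2000), ``Pathological outcomes of observational learning.'' \emph{Econometrica}, 68, 371--398.

\bibitem[Ui(2001)]{Ui}
Ui, T. (2001), ``Robust equilibria of potential games.'' \emph{Econometrica}, 69, 1373--1380.

\bibitem[Van Zandt and Vives(2007)]{VZV}
Van Zandt, T. and X. Vives (2007), ``Monotone equilibria in Bayesian games of strategic complementarities.'' \emph{Journal of Economic Theory}, 134, 339--360.

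\end{thebibliography}

\section*{Appendix A: Proofs}

We call a conjecture \emph{admissible} in Round $k$ if it satisfies the support condition of Definition 1 for that round. We use three properties of $w$.
\begin{enumerate}
\item[(W1)] The function $w$ is nondecreasing in $\theta$ and nonincreasing in $q$. It is positive if $\theta>q$ and nonpositive otherwise.
\item[(W2)] We have $-1\le w(\theta,q)-\theta\le0$.
\item[(W3)] The function $w$ is continuous off the diagonal $\theta=q$. At every point, $\theta_m\uparrow\theta$ and $q_m\downarrow q$ imply $w(\theta_m,q_m)\to w(\theta,q)$.
\end{enumerate}
Indeed, $Z_q$ takes values in $[0,1]$, and its law is continuous and stochastically increasing in $q$. So each branch of $w$ is continuous and monotone, and the signs of the branches give (W1). On the branch $\theta\le q$ we have $w-\theta=-\EE\max\{Z_q,\theta\}$, which gives (W2). The sequences in (W3) eventually lie on the same branch as their limit.

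\subsection*{Proof of Lemma \ref{lem:rec}}

The admissible conjectures shrink from round to round. A best response to a conjecture admissible in Round $k$ has therefore survived all earlier rounds.

The leader's payoff from effort is smallest when all follower types in $B_{k-1}$ abstain. It then equals $\sigma t-q_{B_{k-1}}(t)$, which gives $D_k$.

Consider follower $j$ after $\E$, and let $K$ count the other followers with signals in $B_{k-1}$. Given $t$, it is binomial with parameters $n-1$ and $q=q_{B_{k-1}}(t)$. Under an admissible conjecture $u_j\ge\theta-K/n$, with equality if all these followers abstain. The indicator $\one(a_L=\E)$ is zero for $t\le0$ and one for positive $t\notin D_k$. For $t\in D_k$,
\[
\one(a_L=\E)u_j\ge\min\{\theta-K/n,0\}.
\]
A correlated conjecture attains this bound by having the leader exert effort exactly when $\theta<K/n$. Under an independent conjecture, her action and the followers' strategies are independent given $t$. The conditional expectation of the left side is then at least $\min\{\theta-\kappa q,0\}$, and this is attained if she exerts effort exactly when $\theta<\kappa q$. In either case, the minimum of $\EE[\one(a_L=\E)u_j\mid y]$ is attained and equals $V_\sigma(y;B_{k-1})$. This gives $B_k$.

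After $\N$, let $K'$ count the other followers with signals outside $C_{k-1}$. Then $u_j\le\theta-1/n-K'/n$, with equality if all types in $C_{k-1}$ exert effort. The indicator $\one(a_L=\N)$ is one for $t\le0$, unrestricted on $D_k$, and zero elsewhere. Maximizing state by state in the same way yields $W(y;D_k,C_{k-1})$. \qed

\subsection*{Proof of Lemma \ref{lem:fix}}

(a) By (W2), $V_\sigma(\cdot;B)-\sigma H$ is the convolution of $f$ with a function bounded by one, so it is bounded and continuous. Since $H$ is continuous and $H(y)\to\infty$ as $y\to\infty$, every set $T_\sigma(B)$ is closed and bounded above.

As $q_{B_k}\downarrow q_{B_\infty}$, properties (W1)--(W3) and dominated convergence give $V_\sigma(y;B_k)\uparrow V_\sigma(y;B_\infty)$. Hence $B_\infty=\bigcap_kT_\sigma(B_k)=T_\sigma(B_\infty)$. By (W1), $T_\sigma$ preserves inclusion. So $B\subseteq T_\sigma(B)$ implies $B\subseteq B_k$ for all $k$, by induction.

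(b) Lemma \ref{lem:rec} gives $D_\infty=\{t>0:\sigma t\le q_{B_\infty}(t)\}$. If $B_\infty$ is empty, so is $D_\infty$. Moreover,
\begin{equation}\label{eq:Wbound}
W(y;D_k,C_{k-1})\le-\frac{1-F(y)}n+\int_{D_k}f(y-t)\dd t.\tag{A.1}
\end{equation}
For each $y$ the right side is eventually negative. Thus $C_\infty=\emptyset$, and only imitation survives.

Suppose instead that $y\in B_\infty$, so that $V_\sigma(y;B_\infty)\le0$. The function $w(\sigma t,q_{B_\infty}(t))$ is positive for positive $t\notin D_\infty$, and the states $t>1/\sigma$ have positive posterior probability. Hence $D_\infty$ has positive measure. Then $q_{B_\infty}$ is not identically zero, so $B_\infty$ has positive measure too. \qed

\subsection*{Proof of Lemma \ref{lem:G}}

Let $p=F(y)$, let $t_0>0$ be the unique solution of $\sigma t=F(y-t)$, and put $a=\sigma t_0\in(0,p]$. We have
\begin{equation}\label{eq:wid}
w(\theta,q)=\theta-\kappa q-\one(\theta\le q)\,\EE(\theta-Z_q)^+.\tag{A.2}
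\end{equation}
Since $\int_0^\infty F(y-t)f(y-t)\dd t=p^2/2$, it follows that
\[
G(y,\sigma)=\sigma H(y)-\frac{\kappa p^2}2-M,\qquad
M=\int_0^{t_0}\EE\big(\sigma t-Z_{F(y-t)}\big)^+f(y-t)\dd t.
\]
Clearly $M\ge0$. The expectation in the integrand is at least $\sigma t-\kappa F(y-t)$, which equals $a/n>0$ at $t_0$. So $M>0$ if $f$ is positive. This proves the upper bound.

For the lower bound, use $\sigma t\le a$ and substitute $r=F(y-t)$ to get
\begin{equation}\label{eq:M}
M\le\int_a^p\EE(a-Z_r)^+\dd r.\tag{A.3}
\end{equation}
This is at most $a(p-a)\le p^2/4$, which settles the correlated case. In the independent case, put $b=\min\{p,a/\kappa\}$. The right side of \eqref{eq:M} equals
\[
\int_a^b(a-\kappa r)\dd r
=\frac{2-\kappa}2(b-a)\Big(a-\frac{\kappa b}{2-\kappa}\Big)
\le\frac{(1-\kappa)^2b^2}{2(2-\kappa)}\le\frac{p^2}{2n(n+1)},
\]
where the first inequality uses $uu'\le(u+u')^2/4$. Finally, $\kappa+1/(n(n+1))=n/(n+1)$. \qed

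\subsection*{A Potential for Iterated Deletion}

The next lemma applies both to the main model and to that of Section 4.2. Let $\pi(t)$ be the probability that the leader exerts effort at state $t$ under imitation, and let
\[
\beta(y)=\int_\RR t\,\pi(t)f(y-t)\dd t.
\]
In the main model $\pi(t)=\one(t>0)$ and $\beta=H$. For a bounded Borel set $A$, define
\[
P(A)=\frac\kappa2\int_\RR\pi(t)q_A(t)^2\dd t-\sigma\int_A\beta(y)\dd y.
\]

\begin{lemma}\label{lem:pot}
Suppose that imitation is an equilibrium and $\beta\ge0$. If $P(A)>0$ for some bounded Borel set $A$, then $B_\infty\ne\emptyset$.
\end{lemma}

\begin{proof}
Consider the independent conjecture that everyone plays as under imitation, except that follower types in $A$ abstain after $\E$. Under it, $\EE[\one(a_L=\E)u_j\mid y]$ equals
\[
U(y;A)=\sigma\beta(y)-\kappa\int_\RR\pi(t)q_A(t)f(y-t)\dd t.
\]
Set $A_0=A$ and $A_{k+1}=\{y\in A_k:U(y;A_k)\le0\}$. If $A_k\subseteq B_k$, the conjecture associated with $A_k$ is admissible in Round $k+1$, so $A_{k+1}\subseteq B_{k+1}$. Thus $A_k\subseteq B_k$ for all $k$.

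Write $S=A_k\setminus A_{k+1}$. Since $q_{A_{k+1}}^2=(q_{A_k}-q_S)^2\ge q_{A_k}^2-2q_{A_k}q_S$, Fubini's theorem gives
\[
P(A_{k+1})-P(A_k)\ge\int_SU(y;A_k)\dd y\ge0.
\]
On the other hand, $P(A_k)\le\frac\kappa2\int q_{A_k}=\frac\kappa2|A_k|$, where $|\cdot|$ is Lebesgue measure. The decreasing bounded sets $A_k$ thus all have measure at least $2P(A)/\kappa$. So does their intersection, which lies in $B_\infty$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}

\underline{Step 1: Existence of a threshold.} Write $B_\infty(\sigma)$ to show the dependence on $\sigma$. If $\sigma'<\sigma$, then (W1) gives
\[
B_\infty(\sigma)=T_\sigma(B_\infty(\sigma))\subseteq T_{\sigma'}(B_\infty(\sigma)).
\]
By Lemma \ref{lem:fix}(a), $B_\infty(\sigma)\subseteq B_\infty(\sigma')$. Let $\sigma^*=\sup\{\sigma:B_\infty(\sigma)\ne\emptyset\}$, which is positive by Step 3 below. Part (i) follows from Lemma \ref{lem:fix}(b).

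\medskip\noindent
\underline{Step 2: Upper bound.} Suppose that $B_\infty\ne\emptyset$, and let $y$ be its maximum. Since $B_\infty\subseteq(-\infty,y]$, property (W1) and Lemma \ref{lem:G} give
\begin{equation}\label{eq:top}
G(y,\sigma)\le V_\sigma(y;B_\infty)\le0\qquad\text{and}\qquad\sigma\le\gamma R(y).\tag{A.4}
\end{equation}
Hence $\sigma^*\le\gamma J$.

\medskip\noindent
\underline{Step 3: Lower bound.} Fix $\tau\in(0,J)$. As $R$ is continuous and vanishes at $+\infty$, the equation $R(y)=\tau$ has a largest solution $y_0$, and $R\le\tau$ on $[y_0,\infty)$. Put $p=F(y_0)$ and $m=H(y_0)/p$. Then $\tau=p/(2m)$ and $m=\EE[y_0-\varepsilon_1\mid\varepsilon_1\le y_0]$. We apply Lemma \ref{lem:pot} to $A=[y_0,y_0+4m]$.

On $[y_0,\infty)$ we have $(\sqrt H)'=\sqrt{R/2}\le\sqrt{\tau/2}=\sqrt{pm}/(2m)$. Therefore
\[
\int_AH(y)\dd y\le pm\int_0^{4m}\Big(1+\frac u{2m}\Big)^2\dd u=\frac{52}3pm^2.
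\]
Next, by Fubini's theorem,
\[
\int_0^\infty q_A(t)^2\dd t=\EE\big|(A-\varepsilon_1)\cap(A-\varepsilon_2)\cap[0,\infty)\big|.
\]
The event $\{\varepsilon_1,\varepsilon_2\le y_0\}$ has probability $p^2$. On it, both translates of $A$ lie in $[0,\infty)$, and their overlap has length at least
\[
4m-|\varepsilon_1-\varepsilon_2|\ge4m-(y_0-\varepsilon_1)-(y_0-\varepsilon_2).
\]
The right side has conditional mean $2m$. Thus $\int_0^\infty q_A^2\ge2mp^2$, and
\[
P(A)\ge\kappa mp^2-\frac{52}3\sigma pm^2.
\]
This is positive for $\sigma<3\kappa\tau/26$. Letting $\tau\uparrow J$ gives $\sigma^*\ge3\kappa J/26\ge\kappa J/9$, including when $J=\infty$. This proves (ii).

\medskip\noindent
\underline{Step 4: Behavior at the threshold.} Since $F(y)^2=2\int_{-\infty}^yFf$, we have $R(y)\le\sup_{u\le y}f(u)$. So $R$ vanishes at $-\infty$ if $f$ does.

Suppose that $R$ vanishes at $-\infty$. Then $J$ and $\sigma^*$ are finite, and the set $Y=\{y:R(y)\ge\sigma^*/(2\gamma)\}$ is compact. Take $\sigma_m\uparrow\sigma^*$ with $\sigma^*/2\le\sigma_m<\sigma^*$. The sets $B_\infty(\sigma_m)$ are closed and decreasing, and each meets $Y$ by \eqref{eq:top}. Their intersection $B$ is therefore nonempty. For $y\in B$, (W2) and (W3) give
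\[
V_{\sigma^*}(y;B)=\lim_{m\to\infty}V_{\sigma_m}(y;B_\infty(\sigma_m))\le0.
\]
Thus $B\subseteq T_{\sigma^*}(B)$, and $B_\infty(\sigma^*)\ne\emptyset$. This proves (iii). \qed

\subsection*{Proof of Proposition \ref{prop:lc}}

A log-concave density satisfying Assumption \ref{ass} is positive, is continuous, and vanishes at $\pm\infty$. So Proposition \ref{prop:main}(iii) applies. By concavity of $\log f$, the ratio $f(y-t)/f(y-t_0)$ is nondecreasing in $y$ for $t>t_0$ and nonincreasing in $y$ for $t<t_0$. Consequently, if $\psi\le0$ to the left of $t_0$ and $\psi\ge0$ to its right, then
\begin{equation}\label{eq:sc}
y\mapsto\frac1{f(y-t_0)}\int_\RR\psi(t)f(y-t)\dd t\quad\text{is nondecreasing.}\tag{A.5}
\end{equation}

\noindent
\underline{Step 1: The sets $B_\infty$ and $D_\infty$.} Suppose that $G(y,\sigma)\le0$. By (W1), the function $\psi(t)=\one(t>0)w(\sigma t,F(y-t))$ has the sign pattern above, with $t_0$ the solution of $\sigma t=F(y-t)$. So \eqref{eq:sc} gives $V_\sigma(z;(-\infty,y])\le0$ for all $z\le y$. By Lemma \ref{lem:fix}(a), $(-\infty,y]\subseteq B_\infty$.

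Conversely, the maximum of a nonempty $B_\infty$ satisfies $G\le0$ by \eqref{eq:top}. Thus $B_\infty$ is nonempty if and only if $G(y,\sigma)\le0$ for some $y$, and then $B_\infty=(-\infty,\bar y]$. In that case $D_\infty=\{t>0:\sigma t\le F(\bar y-t)\}=(0,\bar t\,]$.

\medskip\noindent
\underline{Step 2: The threshold.} The function $G(y,\cdot)$ is continuous by (W2) and (W3), since $\sigma t=F(y-t)$ holds at only one $t$. It is strictly increasing, because the integrand in \eqref{eq:G} is nondecreasing in $\sigma$, and strictly increasing where $\sigma t>1$. By Lemma \ref{lem:G} it has a unique zero $\sigma_0(y)$, and
\[
\kappa R(y)<\sigma_0(y)\le\gamma R(y).
\]
By Step 1, multiplicity holds if and only if $\sigma\le\sigma_0(y)$ for some $y$. Since it holds exactly for $\sigma\le\sigma^*$, we get $\sigma^*=\max_y\sigma_0(y)$. As $R$ attains its supremum, $\sigma^*>\kappa J$.

For the limit in $n$, note that $\EE|Z_r-\kappa r|\le1/(2\sqrt n)$. So \eqref{eq:M} and the calculation after it give $M\le p^2/(2n(n+1))+1/(2\sqrt n)$ under either convention. At a maximizer $y$ of $\sigma_0$ we therefore have
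\[
\sigma^*\le J+\frac1{2\sqrt n\,H(y)}.
\]
This maximizer satisfies $R(y)\ge\sigma^*/\gamma\ge J/3$. It lies in a compact set that does not depend on $n$, on which $H$ is bounded away from zero. Together with $\sigma^*>\kappa J$, this gives $\sigma^*\to J$.

\medskip\noindent
\underline{Step 3: The set $C_\infty$.} The function $W(\cdot;D_k,C_{k-1})$ is continuous, by the convolution argument of Lemma \ref{lem:fix}. It is negative for very low $y$ by \eqref{eq:Wbound}, and \eqref{eq:sc} applies to it with $t_0=0$. Hence $C_k=(z_k,\infty)$, where $-\infty=z_0<z_1\le z_2\le\dots\le\infty$.

Suppose that $G_\N(y)\ge0$ and $y>z_{k-1}$. Then $F(z_{k-1}-t)<F(y-t)$ for all $t$. The function $v$ is nonincreasing in its second argument, strictly so for $\theta\le0$, and it is nonnegative for $\theta>0$. As $D_k\supseteq(0,\bar t\,]$, we get $W(y;D_k,C_{k-1})>G_\N(y)\ge0$, so $y>z_k$. By induction, $G_\N(y)\ge0$ implies $y\in C_\infty$.

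Let $z=\lim_kz_k$. If $z=\infty$, then $C_\infty$ is empty and $G_\N<0$ everywhere. If $z<\infty$, then $W(z;D_k,C_{k-1})\ge0$ for all $k$, and dominated convergence gives $G_\N(z)\ge0$. Hence $z\in C_\infty$, so $C_\infty=[z,\infty)$ and $z$ is the smallest point at which $G_\N\ge0$. \qed

\subsection*{Proof of Proposition \ref{prop:lim}}

\emph{Part (i).} Let $g(x)=\int_0^1w(x,r)\dd r$ for $x>0$. This function is continuous and strictly increasing, with $g(1)=1-\kappa/2>0$. By \eqref{eq:wid}, $g(x)<x-\kappa/2$ on $(0,1)$. So $g$ has a unique root $x^*$, which lies in $(\kappa/2,1)$. With independent conjectures and $x\le\kappa$,
\[
g(x)=x-\frac\kappa2-\int_x^{x/\kappa}(x-\kappa r)\dd r=x-\frac\kappa2-\frac{x^2}{2\kappa n^2}.
\]
The root of this expression in $(0,\kappa]$ is $(n-1)/(n+\sqrt{n^2-1})$.

The variable $F(\varepsilon_1)$ is uniform on $[0,1]$. So if $x_\sigma\to x>0$, then (W2) and (W3) give
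\[
G(x_\sigma/\sigma,\sigma)
=\EE\big[\one(x_\sigma>\sigma\varepsilon_1)\,w(x_\sigma-\sigma\varepsilon_1,F(\varepsilon_1))\big]\to g(x).
\]
Taking $x_\sigma=x\in(0,x^*)$ shows that $\liminf\bar x\ge x^*$. Also
\[
0\ge G(\bar y,\sigma)\ge\sigma H(\bar y)-1\ge\bar x-\sigma\EE\varepsilon_1-1,
\]
so $\bar x$ stays bounded. Each of its limit points $x$ satisfies $g(x)\le0$. Hence $\bar x\to x^*$.

Finally, $\bar\theta=F((\bar x-\bar\theta)/\sigma)$. Along a sequence on which $\bar\theta$ converges to a point below $x^*$, the right side tends to one. If the limit is above $x^*$, the right side tends to zero. Both are contradictions, so $\bar\theta\to x^*$.

\medskip\noindent
\emph{Part (ii).} If $n=2$, then $Z_r\le1/2$, so $g(1/2)>0$ and $x^*<1/2$. For small $\sigma$ we then have $\bar\theta<1/n$. Thus $v=0$ for $\theta\in(0,\bar\theta]$, and $G_\N<0$ everywhere.

Let $n\ge3$ and let $f$ be symmetric. Then $x^*>\kappa/2\ge1/n$. Fix $\delta\in(0,1/(2n))$ with $1/n+3\delta<x^*$. By log-concavity there is $c>0$ such that, for all large $u$ and all $d\ge0$,
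\begin{equation}\label{eq:tail}
F(-u-d)\le\ee^{-cd}F(-u),\qquad\text{and hence}\qquad H(-u)\le F(-u)/c.\tag{A.6}
\end{equation}

We have $v\le-1/n$ for $\theta\le0$, $v=0$ for $0<\theta\le1/n$, and $v\le1$ for $\theta\le\bar\theta$. So for every $x\le1/(2n)-\delta$,
\[
G_\N(x/\sigma)\le F\Big(-\frac{1/(2n)+\delta}\sigma\Big)-\frac1nF\Big(-\frac{1/(2n)-\delta}\sigma\Big).
\]
By \eqref{eq:tail} this is negative for small $\sigma$. Thus $\liminf\underline x\ge1/(2n)-\delta$.

Now take $x=1/(2n)+2\delta$, and put $p_\sigma=F(-1/(2n\sigma))$. For small $\sigma$, the states $\theta\in[1/n+2\delta,1/n+3\delta]$ lie below $\bar\theta$. At these states $F((x-\theta)/\sigma)\le p_\sigma$, so $v\ge2\delta-\kappa p_\sigma\ge\delta$. By \eqref{eq:tail}, their posterior probability given signal $x$ is $(1-o(1))p_\sigma$. The states $\theta\le0$ contribute at least $-F(-x/\sigma)-\sigma H(-x/\sigma)$, which is $o(p_\sigma)$ in absolute value. All other contributions are nonnegative. Hence $G_\N(x/\sigma)>0$ for small $\sigma$, and $\limsup\underline x\le1/(2n)+2\delta$. Let $\delta\to0$. \qed

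\subsection*{A Comparison Lemma}

Consider any game of Section 4. Let $s$ be the leader's type divided by $\sigma$, so that $s=t$ when she is perfectly informed. Effort survives for her only if $s>0$. Define $D_k$ in terms of $s$, and let $B_{j,k}$ be the set $B_k$ of follower $j$. We call the game \emph{regular} if, for every $j$ and $y$,
\begin{equation}\label{eq:reg}
\EE[\one(s>0)u_j^+(\theta)\mid y_j=y]>0>\EE[\one(s\le0)u_j^+(\theta)\mid y_j=y].\tag{A.7}
\end{equation}
In a regular game imitation is an equilibrium, so it survives every round.

\begin{lemma}\label{lem:comp}
(a) In a regular game, imitation is the unique rationalizable profile if and only if $B_{j,\infty}=\emptyset$ for all $j$.

(b) Let $\Gamma$ and $\Gamma'$ be regular games with the same rescaled signal structure. Consider conjectures under which only positive leader types exert effort. Suppose that whenever $\N$ is the best response to such a conjecture in $\Gamma'$, for a positive leader type or for a follower after $\E$, the same is true in $\Gamma$. Then multiplicity in $\Gamma'$ implies multiplicity in $\Gamma$.
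\end{lemma}

\begin{proof}
(a) Necessity is immediate. Suppose that all the sets $B_{j,\infty}$ are empty. For a leader type $s>0$, the probability that $y_j\in B_{j,k}$ for some $j$ tends to zero. Actions affect payoffs by a bounded amount, so her worst payoff from effort tends to her payoff under imitation, which is positive. Thus $D_\infty=\emptyset$. Under any conjecture admissible in Round $k$,
\[
\EE[\one(a_L=\N)u_j\mid y]\le\EE[\one(s\le0)u_j^+(\theta)\mid y]+\EE[\one(s\in D_k)|u_j^+(\theta)|\mid y].
\]
The first term is negative by \eqref{eq:reg}, and the second tends to zero. So every follower type eventually discards $\E$ after $\N$.

(b) We show by induction that $D_k'\subseteq D_k$ and $B_{j,k}'\subseteq B_{j,k}$, treating the leader first in each round. Take a conjecture that justifies the relevant choice of $\N$ in Round $k$ of $\Gamma'$. Modify it so that all followers abstain after $\N$, which changes none of the payoffs in question. By the induction hypothesis, and because imitation survives in $\Gamma$, the modified conjecture is admissible in Round $k$ of $\Gamma$. By assumption it justifies $\N$ there. Now apply (a).
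\end{proof}

\subsection*{Proof of Proposition \ref{prop:pay}}

These games are regular, because $s=t$ and $u_j^+(\theta)$ has the sign of $\theta$. At every $t>0$, lowering $\sigma$ lowers $u_i(\sigma t,a_{-i})$. By Lemma \ref{lem:comp}(b), multiplicity at $\sigma$ implies multiplicity at every smaller scale. This gives a threshold $\sigma^\dagger\in[0,\infty]$.

Let $\ell=1-A_{-i}$. For $t>0$ the payoff assumptions give
\[
\bar c\,\big[(\underline c/\bar c)\sigma t-\ell\big]\le u_i(\sigma t,a_{-i})\le\underline c\,\big[(\bar c/\underline c)\sigma t-\ell\big].
\]
Up to positive factors, the outer expressions are the payoffs of the main model at scales $(\underline c/\bar c)\sigma$ and $(\bar c/\underline c)\sigma$. By Lemma \ref{lem:comp}(b) and Proposition \ref{prop:main}, uniqueness holds if $(\underline c/\bar c)\sigma>\sigma^*$ and fails if $(\bar c/\underline c)\sigma<\sigma^*$. \qed

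\subsection*{Proof of Proposition \ref{prop:noisy}}

Here $\pi(t)=\Phi(t/\rho)$, where $\Phi$ is the standard Gaussian distribution function. For $\lambda>0$, integration by parts gives $\int\pi(t)\ee^{-\lambda t}\dd t=\ee^{\lambda^2\rho^2/2}/\lambda$. Differentiating in $\lambda$ and setting $\lambda=1/\eta$, we obtain for $\eta>0$
\begin{equation}\label{eq:tilt}
\int_\RR t\,\pi(t)\ee^{-t/\eta}\dd t=\ee^{\rho^2/(2\eta^2)}(\eta^2-\rho^2).\tag{A.8}
\end{equation}
By log-concavity, $tf(y-t)/f(y)$ decreases to $t\ee^{-t/\eta}$ as $y\downarrow-\infty$. If $\eta=0$, the limit is $0$ for $t>0$ and $-\infty$ for $t<0$. By monotone convergence, $\beta(y)/f(y)$ decreases to \eqref{eq:tilt}, or to $-\infty$ if $\eta=0$.

\medskip\noindent
\emph{Part (i).} If $\rho<\eta$, it follows that $\beta>0$ everywhere. By symmetry of $f$, the two expectations in \eqref{eq:reg} equal $\sigma\beta(y)$ and $-\sigma\beta(-y)$. So the game is regular for every $\sigma$.

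Fix a conjecture in rescaled types. Abstaining is the best response if and only if $\sigma\EE[t]\le\EE[1-A_{-i}]$, with expectations taken at the moment of choice. Neither expectation depends on $\sigma$, and the right side is nonnegative. The inequality is therefore preserved when $\sigma$ falls. By Lemma \ref{lem:comp}(b) there is a threshold $\sigma^*_\rho\in[0,\infty]$. It is positive by Lemma \ref{lem:pot}, since $P([0,1])>0$ for small $\sigma$.

It remains to show that the threshold is finite. After Round 1, the leader exerts effort if $s>1/\sigma$ and abstains if $s\le0$. After $\E$, a follower's payoff from effort is at least $\sigma t-\kappa$. Put $t_0=\kappa/\sigma$ and
\[
\psi_\sigma(t)=\begin{cases}
(t-t_0)\,\pi(t)&\text{if }t\le t_0,\\
(t-t_0)\,\pi(t-1/\sigma)&\text{if }t>t_0.
\end{cases}
\]
Since $(\log f)'\le1/\eta$, the function $t\mapsto f(y-t)\ee^{t/\eta}$ is nondecreasing. Hence, under every conjecture admissible in Round 1,
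\[
\frac1\sigma\EE[\one(a_L=\E)u_j\mid y]\ge\int\psi_\sigma(t)f(y-t)\dd t
\ge f(y-t_0)\ee^{t_0/\eta}\int\psi_\sigma(t)\ee^{-t/\eta}\dd t.
\]
The last integral does not depend on $y$. For $\sigma\ge1$ we have $|\psi_\sigma(t)|\le(|t|+1)\pi(t)$, so it converges to the positive number \eqref{eq:tilt} as $\sigma\to\infty$. For large $\sigma$ all the sets $B_{j,1}$ are thus empty, and Lemma \ref{lem:comp}(a) gives uniqueness.

\medskip\noindent
\emph{Part (ii).} If $\rho>\eta$, then $\beta(y)<0$ for some $y$. Suppose that imitation were the unique rationalizable profile. The conjecture that all opponents play it would be admissible in every round. Type $y$'s best response to this conjecture after $\E$ is $\N$. That action would then be rationalizable, a contradiction. \qed

\section*{Appendix B: Unique Equilibrium}

For Gaussian noise, KL prove uniqueness among symmetric monotone equilibria. None of these restrictions is needed.

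\begin{proposition}
In the model of Section 2, imitation is the unique perfect Bayesian equilibrium for every $\sigma>0$.
\end{proposition}

\begin{proof}
We have already noted that imitation is an equilibrium. Take any equilibrium, and let $q_l(\theta)$ be the probability that follower $l$ abstains after $\E$ at state $\theta$. The leader exerts effort only if $\theta-\frac1n\sum_lq_l(\theta)\ge0$. At any such state, follower $j$'s expected payoff from effort is
\[
\theta-\frac1n\sum_{l\ne j}q_l(\theta)\ge0.
\]
This payoff is strictly positive for $\theta>1$. At those states the leader surely exerts effort, and they have positive probability given any signal. So every follower type exerts effort after $\E$.

The leader's payoff from effort is then $\theta$, and she exerts effort exactly when $\theta>0$. After $\N$ the state is nonpositive, so effort pays a follower at most $-1/n$, and every type abstains.
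\end{proof}

\end{document}
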